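# A Short Proof of the Greedy Guarantee for the Stochastic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balseiro and Brown (2016) use information relaxation duality to bound the loss of the greedy policy in the stochastic knapsack problem with deterministic values and independent sizes. We prove their theorem in full, including its estimate of the penalized perfect information bound, from one independence observation and one exchange inequality. The proof needs no martingales and no integer or linear programming. We also examine the other new guarantee in their paper, the asymptotic optimality of static policies in a project completion problem. An example with one alternative shows that this guarantee is false as stated. A short argument recovers the claimed rate for policies that may wait before accelerating, and for static policies under a modified cost assumption.

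*Subject classifications:* Dynamic programming, stochastic knapsack, greedy policies, information relaxations.

## 1 Introduction

One way to certify a heuristic for a stochastic dynamic program is to compare it with a clairvoyant who is charged for using her foresight. If the charge costs ordinary policies nothing on average, her expected net reward bounds the optimal value. Balseiro and Brown (2016) (BB hereafter) showed that a well-chosen charge makes this comparison possible analytically. They illustrate the method on a known scheduling bound and then state two new guarantees. We consider both.

(i) *Stochastic knapsack.* We take BB's Proposition 3.2, the additive guarantee for the greedy policy, as their main theorem. We prove it with the same hypotheses, penalty and constants. Their proof uses a preliminary proposition, two applications of optional stopping, an integer program, a decomposition of that program, and the solution of a linear relaxation. Ours has two short steps and invokes no outside result.

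(ii) *Stochastic project completion.* BB's Proposition 4.2 asserts that static policies are asymptotically optimal under a condition on acceleration costs. We give a counterexample, so this statement cannot be proved at full strength. We then prove two corrected versions with the rate that BB claim.

Section 1.1 discusses earlier work. Sections 2 and 3 treat the two problems, each with its own notation, and Section 4 concludes. The proofs are in Appendix A, beginning with the main one. For completeness, Appendix B proves the scheduling bound.

### 1.1 Literature review

The duality framework is due to Brown, Smith and Sun (2010) and is surveyed by Brown and Smith (2022). The closest work is BB. We keep their knapsack penalty, which is part of the statement, and their plan of comparing with the greedy policy on each sample path while accounting separately for the overflowing item. Our comparisons and our counterexample refer to the version of January 18, 2016. The journal version (Balseiro and Brown, 2019) recasts the method in terms of approximate value functions; we have not examined its full text and claim no error in it.

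The knapsack model, effective values and truncated sizes come from Dean, Goemans and Vondrák (2008). Blado and Toriello (2019) give an asymptotic analysis through a semi-infinite relaxation, and Barak and Talgam-Cohen (2026) study multiplicative adaptivity gaps.

Both of our ingredients are classical. The first is the indicator proof of the identity of Wald (1944). BB use the same independence in their Proposition 3.1, and Catalán and Canut-de-Bon (2026) use a related argument to validate penalties in a different model. The second is the exchange argument behind the ratio rule of Dantzig (1957). Our contribution is to show that these two observations suffice for the whole theorem.

The corrected project completion bound compares the problem with its mean dynamics and controls the error by a variance, in the manner of Gallego and van Ryzin (1994).

## 2 Stochastic knapsack problem

A knapsack has capacity $\kappa>0$. Items $i=1,\dots,n$ have deterministic values $v_i\ge0$ and independent random sizes $s_i\ge0$. Items are attempted one at a time, and an attempt reveals the item's size. An item that fits earns its value. The first item that does not fit earns nothing and ends the run.

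A non-anticipative policy bases each choice on the sizes already revealed. Let $V^\pi$ be the expected value earned by such a policy $\pi$, and let $V^*=\sup_\pi V^\pi$.

For any vector $y$, write $y(S)=\sum_{i\in S}y_i$. A run determines a set $A$ of attempted items and a set $F$ of items that fit. These satisfy

$$F\subseteq A,\qquad |A\setminus F|\le1,\qquad s(F)\le\kappa. \tag{1}$$

### 2.1 The greedy policy

Define

$$\tilde s_i=\min\{s_i,\kappa\},\qquad \mu_i=\mathbb E\tilde s_i,\qquad w_i=v_i\,\mathbb P\{s_i\le\kappa\},\qquad r_i=w_i/\mu_i .$$

As in BB, these ratios presuppose $\mu_i>0$. Number the items so that $r_1\ge\dots\ge r_n$, breaking ties arbitrarily. The greedy policy attempts the items in this order. Its expected value is $V^{\mathrm G}$.

### 2.2 Penalized perfect information bound

BB credit the clairvoyant with

$$X_i=w_i+r_i(\tilde s_i-\mu_i)=r_i\tilde s_i$$

for each item she attempts, including one that overflows. Their bound is

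$$W_z^{\mathrm P}=\mathbb E\big[\max X(A)\big],$$

where the maximum is over all insertion orders and is taken after all sizes are known.

### 2.3 Performance analysis

**Proposition 2.1** (Proposition 3.2 of BB). *In the model above, the following hold.*

(i) ***Performance guarantee.***

$$V^{\mathrm G}\le V^*\le W_z^{\mathrm P}\le V^{\mathrm G}+\max_i w_i+\mathbb E\Big[\max_i\frac{w_i\tilde s_i}{\mu_i}\Big].$$

(ii) ***Asymptotic optimality.*** *If $\kappa^{-1}\mathbb E[\max_i w_i\tilde s_i/\mu_i]\to0$ along a sequence of instances, then $(V^*-V^{\mathrm G})/\kappa\to0$.*

The proof rests on two facts. First, a policy decides whether to attempt an item without seeing its size. The item's credit can therefore be replaced by any function of its size with the same mean. This covers BB's preliminary proposition and both of their martingale arguments at once. Second, no set that fits has more credit than the set the greedy policy attempts. We can check this directly, so the clairvoyant's problem never has to be formulated as a program or solved.

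BB derive four sufficient conditions for (ii), using an inequality for expected maxima, extreme value limit laws and a convergence lemma. A union bound covers all four.

**Corollary 2.2** (extends Corollary 3.3 of BB). *Consider instances with $n\to\infty$ and $r_i\le\bar r$ for a fixed $\bar r$. If*

$$\sum_{i=1}^n\mathbb P\{s_i>\varepsilon\kappa\}\to0\quad\text{for every }\varepsilon>0, \tag{2}$$

*then $(V^*-V^{\mathrm G})/\kappa\to0$. Condition (2) holds in each of these cases, where all bounds are uniform in $i$ and $n$:*

(a) *The sizes are bounded, and $\kappa\to\infty$.*

(b) *The sizes have bounded means and variances, and $\kappa/\sqrt n\to\infty$.*

(c) *The sizes are normal with means at most $\bar m$ and variances at most $\bar\sigma^2$, and $\kappa/\sqrt{\log n}\to\infty$. Negative outcomes are replaced by zero to fit the model.*

(d) *The sizes are Pareto with scales at most $\bar m$ and shapes at least $a>0$, and $\kappa/n^{1/a}\to\infty$.*

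## 3 Stochastic project completion

A firm has $n$ alternatives, and alternative $i$ needs $x_i\ge1$ steps. In each period $t=0,1,\dots$ the firm chooses an action $a_t\in\{0,\dots,n\}$ and pays $c_{a_t}$, where $c_i\ge c_0\ge0$. Action $i\ge1$ accelerates alternative $i$. That alternative advances one step with probability $p_i$ if accelerated and $q_i\le p_i$ otherwise, using independent randomness in each period. We assume $p_i>0$, since an alternative that can never advance may be deleted.

At the first time $\tau$ that some alternative is complete, the firm receives $R=r/(1-\delta)$, where $r\ge0$ and $\delta\in(0,1)$ is the discount factor. Put $\alpha_i=r+c_i$. The discounted reward of a run is then $R-K$, where

$$K=\sum_{t<\tau}\delta^t\alpha_{a_t}.$$

Let $V^*$ be the optimal expected reward over non-anticipative policies.

### 3.1 Static policies

A static policy takes the same action in every period. Let $V^{\mathrm S}$ be the best static value. BB assume

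$$c_i-c_0\le\delta(p_i-q_i)\,\alpha_0\qquad(i=1,\dots,n). \tag{3}$$

Their Proposition 4.2 asserts that $V^*-V^{\mathrm S}=O((1-\delta)^{-1/2})$ as $\delta\to1$, provided each $(1-\delta)x_i$ stays bounded and the other parameters are fixed. In fact the gap can have order $(1-\delta)^{-1}$.

**Proposition 3.1.** *Take $n=1$, $r=3$, $c_0=0$, $c_1=1$, $p_1=1$ and $q_1=1/2$. For integers $k\ge2$, take $x_1=2k$ and $\delta=2^{-1/k}$. Then (3) holds and $(1-\delta)x_1\le2\log2$, but*

$$\liminf_{k\to\infty}\,(1-\delta)(V^*-V^{\mathrm S})\ge\tfrac1{16}.$$

Acceleration is paid for immediately, while its benefit arrives at completion. It can therefore be worthwhile late in a project and wasteful early on. The error in BB lies in the proof of their Proposition 4.1, which compares taking a step now with taking it one period later. That comparison omits the fact that waiting also discounts all subsequent costs.

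### 3.2 Performance analysis

The example suggests allowing a delay. For $\theta\in\{0,1,\dots,\infty\}$, let policy $(i,\theta)$ take action $0$ in periods $t<\theta$ and action $i$ afterwards. Let $V^{\mathrm D}$ be the supremum of the values of these policies.

A penalty $z$ is a function of the run. It is *dual feasible* if $\mathbb Ez\le0$ under every non-anticipative policy. Define

$$V_z^{\mathrm P}=R-\mathbb E\big[\inf\,(K+z)\big],$$

where the infimum is over action sequences chosen with all randomness known. Dual feasibility gives $V^*\le V_z^{\mathrm P}$, because every non-anticipative policy has $\mathbb EK\ge\mathbb E[K+z]\ge\mathbb E[\inf(K+z)]$.

**Proposition 3.2.** *Let $B=\sum_{i=1}^n\alpha_i\sqrt{x_i}/p_i$. Whether or not (3) holds, there is a dual feasible penalty $z$ with the following properties.*

(i) ***Delayed policies.*** $V^{\mathrm D}\le V^*\le V_z^{\mathrm P}\le V^{\mathrm D}+2B$.

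(ii) ***Static policies.*** *The same chain holds with $V^{\mathrm S}$ in place of $V^{\mathrm D}$ if*

$$c_i-c_0\le\delta^{\lceil x_i/p_i\rceil}\,(1-q_i/p_i)\,\alpha_i\qquad(i=1,\dots,n). \tag{4}$$

If $(1-\delta)x_i\le\bar x$ for all $i$, then $2B\le\beta/\sqrt{1-\delta}$ with $\beta=2\sqrt{\bar x}\sum_i\alpha_i/p_i$. Both parts therefore give BB's rate, and asymptotic optimality in their scaling. The penalty here differs from theirs.

## 4 Conclusion

The knapsack guarantee follows from two properties: an attempt is independent of the item's own size, and the greedy policy fills the knapsack at the highest available rates of credit per unit size. In the project completion problem, discounting makes the timing of acceleration matter. The guarantee stated there becomes true once we allow a delay or replace (3) by (4).

## A Proofs

### A.1 Proof of Proposition 2.1

**Step 1: Independence.** Fix a non-anticipative policy $\pi$. Changing $s_i$ does not affect the run before item $i$ is attempted, so the event $\{i\in A\}$ is independent of $s_i$. Both $X_i$ and $v_i\mathbf 1\{s_i\le\kappa\}$ are functions of $s_i$ with mean $w_i$. Hence

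$$\mathbb E\,X(A)=\mathbb E\,w(A)=\mathbb E\sum_{i\in A}v_i\mathbf 1\{s_i\le\kappa\}.$$

By (1), the last sum is at least $v(F)$. By (1) and $w_i\le v_i$, we also have $w(A)\le v(F)+\max_iw_i$. Since $V^\pi=\mathbb E\,v(F)$,

$$V^\pi\le\mathbb E\,X(A)\le V^\pi+\max_iw_i. \tag{5}$$

The left inequality gives $V^*\le W_z^{\mathrm P}$. Also $V^{\mathrm G}\le V^*$, since the greedy policy is non-anticipative.

**Step 2: Exchange.** Fix the sizes, and let $G$ be the set attempted by the greedy policy. We claim that $X(F)\le X(G)$ whenever $s(F)\le\kappa$.

This is clear if $G$ contains every item. Otherwise $G=\{1,\dots,k\}$ and $s(G)>\kappa$, so $\tilde s(G)\ge\min\{s(G),\kappa\}=\kappa\ge\tilde s(F)$. Since $r_i\le r_k$ outside $G$ and $r_i\ge r_k$ inside $G$,

$$X(F)-X(G)=X(F\setminus G)-X(G\setminus F)\le r_k\big(\tilde s(F)-\tilde s(G)\big)\le0 .$$

By (1), every insertion order therefore has $X(A)\le X(G)+\max_iX_i$. Maximize over orders, take expectations, and apply (5) to the greedy policy:

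$$W_z^{\mathrm P}\le\mathbb E\,X(G)+\mathbb E\max_iX_i\le V^{\mathrm G}+\max_iw_i+\mathbb E\max_iX_i .$$

This proves (i). Part (ii) follows because $\max_iw_i=\max_i\mathbb EX_i\le\mathbb E\max_iX_i$. ∎

### A.2 Proof of Corollary 2.2

For every $\varepsilon>0$,

$$\max_iX_i\le\bar r\kappa\Big(\varepsilon+\sum_i\mathbf 1\{s_i>\varepsilon\kappa\}\Big).$$

Taking expectations shows that (2) implies the hypothesis of Proposition 2.1(ii).

In case (a), the sum in (2) is eventually zero. In cases (b), (c) and (d), it is eventually at most

$$\frac{n\max_i\mathbb Es_i^2}{(\varepsilon\kappa)^2},\qquad n\exp\Big(-\frac{(\varepsilon\kappa-\bar m)^2}{2\bar\sigma^2}\Big),\qquad n\Big(\frac{\bar m}{\varepsilon\kappa}\Big)^{a},$$

respectively. Each tends to zero under the stated growth of $\kappa$. ∎

### A.3 Proof of Proposition 3.1

Condition (3) reads $1\le3\delta/2$, which holds for $k\ge2$. Also $1-\delta\le(\log2)/k$.

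Multiply all rewards by $1-\delta$. With $y$ steps left, accelerating until completion earns $3\delta^y-(1-\delta^y)=4\delta^y-1$. This equals $0$ for $y=2k$ and $1$ for $y=k$.

An unaccelerated step is free and takes a geometric time $T$ with $\mathbb E\delta^T=\delta/(2-\delta)$. The expected discount over $k$ such steps is

$$\varphi_k=\Big(\frac{\delta}{2-\delta}\Big)^k=\big(2^{1+1/k}-1\big)^{-k}\longrightarrow\frac14 .$$

Always accelerating earns $0$, and never accelerating earns $3\varphi_k^2$. Taking $k$ unaccelerated steps and then accelerating earns $\varphi_k$. Thus

$$(1-\delta)(V^*-V^{\mathrm S})\ge\varphi_k-3\varphi_k^2\longrightarrow\tfrac1{16}.\qquad∎$$

### A.4 Proof of Proposition 3.2

Write $J^{\mathrm D}=R-V^{\mathrm D}$ and $J^{\mathrm S}=R-V^{\mathrm S}$, so $J^{\mathrm D}\le J^{\mathrm S}$. For real $\theta,T\ge0$, define

$$C_i(\theta,T)=\int_0^T\delta^{\lfloor t\rfloor}\big(\alpha_0+(\alpha_i-\alpha_0)\mathbf 1\{t\ge\theta\}\big)\,dt,$$

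$$T_i(\theta)=\theta+\frac{(x_i-q_i\theta)^+}{p_i},\qquad f_i(\theta)=C_i\big(\theta,T_i(\theta)\big).$$

The function $C_i(\theta,\cdot)$ is nondecreasing and $\alpha_i$-Lipschitz.

**Step 1: The penalty.** Let $\xi_{t,i}$ indicate that alternative $i$ advances in period $t$. Let $\rho_{t,i}$ equal $p_i$ if $a_t=i$ and $q_i$ otherwise. Put $M_i=\sum_{t<\tau}(\xi_{t,i}-\rho_{t,i})$ if $\tau<\infty$, and $M_i=0$ otherwise.

Under a non-anticipative policy, each term $\mathbf 1\{t<\tau\}(\xi_{t,i}-\rho_{t,i})$ has mean zero given the past. The terms are therefore orthogonal, and for every $N$,

$$\mathbb E\Big(\sum_{t<\tau\wedge N}(\xi_{t,i}-\rho_{t,i})\Big)^2\le\mathbb E\sum_{t<\tau\wedge N}\rho_{t,i}=\mathbb E\sum_{t<\tau\wedge N}\xi_{t,i}\le x_i .$$

Fatou's lemma gives $\mathbb EM_i^2\le x_i$, so $\mathbb E|M_i|\le\sqrt{x_i}$. Hence

$$z=\sum_{i=1}^n\frac{\alpha_i}{p_i}|M_i|-B$$

is dual feasible. Only the last inequality of each chain remains to be proved.

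**Step 2: Delayed policies.** Under policy $(i,\theta)$ with $\theta$ finite, $\tau$ is almost surely finite and $K=C_i(\theta,\tau)$. If $\tau>T_i(\theta)$, then $\tau>\theta$ and

$$M_i\le x_i-q_i\theta-p_i(\tau-\theta)\le-p_i\big(\tau-T_i(\theta)\big).$$

So in all cases $\tau\le T_i(\theta)+|M_i|/p_i$, which gives $\mathbb EK\le f_i(\theta)+B$. Thus

$$J^{\mathrm D}\le f_i(\theta)+B\quad(\theta=0,1,\dots),\qquad J^{\mathrm S}\le f_i(0)+B. \tag{6}$$

**Step 3: Arbitrary runs.** Never accelerating costs at most $\alpha_0/(1-\delta)$. A run with $\tau=\infty$ therefore has $K+z\ge\alpha_0/(1-\delta)-B\ge J^{\mathrm S}-B$, which suffices for both parts.

Now suppose that a run ends by completing alternative $i$. Let $\theta$ count the periods $t<\tau$ with $a_t\ne i$. Every period costs at least $\alpha_0$. The other $\tau-\theta$ periods carry a surcharge $\alpha_i-\alpha_0$, whose discounted total is smallest when they come last. Hence $K\ge C_i(\theta,\tau)$.

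We have $M_i=x_i-q_i\theta-p_i(\tau-\theta)$ and $\tau\ge\theta$, so $T_i(\theta)\le\tau+|M_i|/p_i$. Therefore $K\ge f_i(\theta)-\alpha_i|M_i|/p_i$, and

$$K+z\ge f_i(\theta)-B. \tag{7}$$

By (6), the right side is at least $J^{\mathrm D}-2B$. This proves (i).

**Step 4: Static policies.** The function $f_i$ is continuous and piecewise linear. Where $q_i\theta>x_i$, its slope is $\alpha_0\delta^{\lfloor\theta\rfloor}\ge0$. Where $q_i\theta<x_i$, its slope is

$$\alpha_i(1-q_i/p_i)\,\delta^{\lfloor T_i(\theta)\rfloor}-(c_i-c_0)\,\delta^{\lfloor\theta\rfloor}.$$

This is nonnegative under (4), because $\lfloor T_i(\theta)\rfloor\le\lfloor\theta\rfloor+\lceil x_i/p_i\rceil$. Thus $f_i(\theta)\ge f_i(0)$, and (6) and (7) give $K+z\ge J^{\mathrm S}-2B$. This proves (ii). ∎

## B The scheduling bound

BB's Proposition 2.1 is due to Möhring, Schulz and Uetz (1999). The following proof follows Eastman, Even and Isaacs (1964) and Jäger and Skutella (2018), and we claim no novelty for it.

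Jobs with weights $w_i\ge0$ run without preemption on $m$ identical machines. Their lengths $p_i\ge0$ are independent, with finite positive means and $\mathbb Ep_i^2\le(1+\Delta)(\mathbb Ep_i)^2$. Number the jobs so that $r_i=w_i/\mathbb Ep_i$ is nonincreasing. The greedy policy starts them in this order as machines become free. Let $J^{\mathrm G}$ and $J^*$ be the greedy and optimal expected weighted sums of completion times.

For a schedule with start times $S_i$, BB's penalized cost is $Q=\sum_i(r_ip_iS_i+w_ip_i)$. Put $J_z^{\mathrm P}=\mathbb E[\min Q]$, where the minimum is over schedules with all lengths known. The claim is

$$J^{\mathrm G}\ge J^*\ge J_z^{\mathrm P}\ge J^{\mathrm G}-\frac{m-1}{2m}(1+\Delta)\sum_iw_i\mathbb Ep_i .$$

*Proof.* Under a non-anticipative policy, $S_i$ is independent of $p_i$, so $\mathbb EQ$ is the policy's expected cost. Hence $J^{\mathrm G}\ge J^*\ge J_z^{\mathrm P}$.

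Fix any schedule and any $k$. Let $L_\ell$ be the total length of the jobs $i\le k$ on machine $\ell$. Then

$$\sum_{i\le k}p_i\Big(S_i+\frac{p_i}2\Big)\ge\frac12\sum_\ell L_\ell^2\ge\frac1{2m}\Big(\sum_{i\le k}p_i\Big)^2\ge\sum_{i\le k}p_i\Big(S_i^{\mathrm G}+\frac{p_i}{2m}\Big).$$

The first inequality holds because a job waits for its predecessors on its machine. The second is Cauchy–Schwarz. The third uses $mS_i^{\mathrm G}\le\sum_{j<i}p_j$, since the greedy policy keeps every machine busy with earlier jobs until it starts job $i$.

Multiply by $r_k-r_{k+1}\ge0$, with $r_{n+1}=0$, and sum over $k$. This gives $Q\ge Q^{\mathrm G}-\frac{m-1}{2m}\sum_ir_ip_i^2$. Minimizing over schedules and taking expectations completes the proof. ∎

## References

Balseiro, S. R. and Brown, D. B. (2016), Approximations to stochastic dynamic programs via information relaxation duality. Working paper, Duke University, January 18.

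Balseiro, S. R. and Brown, D. B. (2019), 'Approximations to stochastic dynamic programs via information relaxation duality', *Operations Research* **67**(2), 577–597.

Barak, Z. and Talgam-Cohen, I. (2026), Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042.

Blado, D. and Toriello, A. (2019), 'Relaxation analysis for the dynamic knapsack problem with stochastic item sizes', *SIAM Journal on Optimization* **29**(1), 1–30.

Brown, D. B. and Smith, J. E. (2022), 'Information relaxations and duality in stochastic dynamic programs: A review and tutorial', *Foundations and Trends in Optimization* **5**(3), 246–339.

Brown, D. B., Smith, J. E. and Sun, P. (2010), 'Information relaxations and duality in stochastic dynamic programs', *Operations Research* **58**(4), 785–801.

Catalán, A. H. and Canut-de-Bon, D. A. (2026), Scheduling with start-triggered revelation: Dual bounds, probing policies, and an application to open-pit mining. arXiv:2612.18433.

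Dantzig, G. B. (1957), 'Discrete-variable extremum problems', *Operations Research* **5**(2), 266–288.

Dean, B. C., Goemans, M. X. and Vondrák, J. (2008), 'Approximating the stochastic knapsack problem: The benefit of adaptivity', *Mathematics of Operations Research* **33**(4), 945–964.

Eastman, W. L., Even, S. and Isaacs, I. M. (1964), 'Bounds for the optimal scheduling of $n$ jobs on $m$ processors', *Management Science* **11**(2), 268–279.

Gallego, G. and van Ryzin, G. (1994), 'Optimal dynamic pricing of inventories with stochastic demand over finite horizons', *Management Science* **40**(8), 999–1020.

Jäger, S. and Skutella, M. (2018), Generalizing the Kawaguchi–Kyan bound to stochastic parallel machine scheduling. arXiv:1801.01105.

Möhring, R. H., Schulz, A. S. and Uetz, M. (1999), 'Approximation in stochastic scheduling: The power of LP-based priority policies', *Journal of the ACM* **46**(6), 924–942.

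Wald, A. (1944), 'On cumulative sums of random variables', *Annals of Mathematical Statistics* **15**(3), 283–296.
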